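\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rnd}{round}

\title{Margin Theory for Boosted Representations:\\ Depth-Free Bounds and an Inverse-Cube Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascaded deep forest is an additive model whose trees read the running sum of the earlier trees. We determine how far the margin theory of boosting survives this feedback. We introduce the cascade margin, the error that the trees can tolerate in reading the running sum, which equals the usual margin when there is no feedback. For margin $\theta$, a $w$-dimensional augmented feature and an arbitrary base class $\cG$, we prove a generalization bound with complexity $\tilde{\mathcal{O}}(w\ln|\cG|/\theta^3)$. It does not depend on the depth or on the number of trees, and it assumes no continuity. A construction based on the sum-check protocol shows that the factor $w/\theta^3$ is essentially optimal, so the $1/\theta^2$ law of boosting is false for cascades. We recover $1/\theta^2$ for a scalar feature with small mixture coefficients, and show that neither condition can be dropped. Finally, randomly thinning the trees restores $1/\theta^2$ for every cascade.
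\end{abstract}

\section{Introduction}

Margin theory explains why boosting can run for many rounds without overfitting. A vote over a class $\cG$ with margin $\theta$ on $m$ examples has error $\tilde{\mathcal{O}}(\ln|\cG|/(\theta^2m))$, however many voters it contains \cite{sfbl,gao}. The learner pays for the complexity of one voter, and the number of rounds does not appear.

Deep forests \cite{zhou} go beyond voting by giving each layer the earlier predictions as an augmented feature. Lv, Yang and Zhou \cite{lv} proposed to view this as boosting the representation. They wrote the cascade as an additive model with mixture coefficients $\alpha_t$, and observed that its test accuracy keeps rising after the training error vanishes. Their explanation is a bound in terms of the ratio $\lambda$ of the margin standard deviation to the margin mean. Its complexity term is $\ln\sum_t\alpha_t|\mathcal{H}_t|$, where $\mathcal{H}_t$ contains entire $t$-layer compositions. Even with discretized weights, this term can grow linearly with the number of trees, and the authors note that the concatenation of predictions is left unanalyzed. The question behind their work therefore remains: \emph{does a cascade with large margins generalize at the price of one tree, regardless of its depth?}

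\subsection{Our results}

In Section~\ref{sec:model}, we observe that the answer is negative for output margins, even when $\lambda=0$. We then define the \emph{cascade margin} $\rho_F(x,y)$. It is the smallest error in reading the augmented feature that can make the cascade $F$ predict wrongly.

In Section~\ref{sec:upper}, we show that the answer is positive for this margin. Let $w$ be the dimension of the augmented feature and $\hat R=\Pr_S[\rho_F<\theta]$. Omitting the confidence term, every cascade over a finite class $\cG$ satisfies
\begin{equation}\label{eq:intro}
\err(F)\le \hat R+\mathcal{O}\left(\sqrt{\frac{\hat R\mu}{m}}+\frac{\mu}{m}\right),
\qquad \mu=\left(\frac{w}{\theta^3}+\frac{\ln m}{\theta^2}\right)\ln(4|\cG|).
\end{equation}
The members of $\cG$ may be any bounded functions. Thus the bound also covers other residual models with discontinuous blocks.

\textbf{The inverse-cube law.} In Section~\ref{sec:lower}, we prove that $w/\theta^3$ cannot be replaced by $w/\theta^{3-c}$ for any $c>0$. More precisely, for each $c$ and every $w$ above a constant depending on $c$, there are cascades with $\hat R=0$ and error $\Omega(\min\{1,w\theta^{-3+c}/m\})$, where $\ln|\cG|=\mathcal{O}(\ln(w/\theta))$. In the worst case, boosting a feature is therefore polynomially more expensive than boosting a prediction.

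\textbf{Mixture coefficients.} For a scalar feature, as in binary classification, the condition $\alpha_t\le\theta/32$ removes the cubic term. Then \eqref{eq:intro} has the same order as the bound of Gao and Zhou \cite{gao} for votes. This threshold is sharp up to a constant, since coefficients $\alpha_t\le2200\theta$ already force an exponent of at least $2.2$. So does a two-dimensional feature, however small the coefficients are.

\textbf{Thinning.} Keeping $\mathcal{O}(\ln(wm)/\theta^2)$ randomly chosen trees, in their original order, gives a predictor that obeys the $1/\theta^2$ law for every $w$ and all coefficients. Its guarantee is polynomially better than any guarantee of this kind for the full cascade.

\subsection{Additional related work}

For votes, the $1/\theta^2$ law has matching lower bounds \cite{gronlund}, and recent work has settled the logarithmic factors in the main settings \cite{larsen,hogsgaard}. Deep boosting \cite{cortes} mixes classes of different complexity, but it does not analyze composition. Later studies of deep forests treat two-layer tree networks \cite{arnould} and expressiveness \cite{lyu}.

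The closest earlier notion is the all-layer margin of Wei and Ma \cite{wei}, from which we take the idea of perturbing all layers at once. Their complexity term is a sum over layers, and it grows with the depth even when the layers merely add up an equally weighted vote. The margin bound for boosted residual networks in \cite{boostresnet} and the depth-free bounds in \cite{golowich,marion} rely on Lipschitz layers and norm constraints, which excludes trees. Errors in reading the state are a classical perturbation model for discontinuous feedback control \cite{hajek}.

Our upper bounds extend the sampling argument of Schapire et al.\ \cite{sfbl}. Thinning is a form of stochastic depth \cite{stochdepth} applied after training. Martingale estimates for randomly masked residual networks with Lipschitz blocks appear in \cite{maass}, and bounds for a compressed network in \cite{arora}. The main difficulty here is to control the original, uncompressed cascade. Our lower bound uses the soundness argument of the sum-check protocol \cite{lfkn}. Codes were used by Feldman \cite{feldman} to defeat uniform convergence in convex optimization.

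\section{Cascaded Deep Forest}\label{sec:model}

Let $S$ consist of $m\ge2$ independent examples from a distribution $\cD$ on $\cX\times\mathcal{Y}$. We write $\|\cdot\|$ for the maximum norm on $\R^w$, and make the usual measurability assumptions. Fix a read-out map $\sigma:\R^w\to\mathcal{Y}$ and a class $\cG$ of maps $g:\cX\times\R^w\to[-1,1]^w$, which we call trees.

A \emph{cascade} $F$ consists of trees $g_1,\dots,g_J\in\cG$, weights $a_j\ge0$ with $\sum_ja_j\le1$, and a partition of $[J]$ into consecutive layers $I_1,\dots,I_T$. Its \emph{augmented features} are
\begin{equation}\label{eq:model}
f_0(x)=0,\qquad f_t(x)=f_{t-1}(x)+\sum_{j\in I_t}a_j\,g_j\bigl(x,f_{t-1}(x)\bigr).
\end{equation}
Layer $t$ is a forest with mixture coefficient $\alpha_t=\sum_{j\in I_t}a_j$. The error is $\err(F)=\Pr_\cD[\sigma(f_T(x))\ne y]$. With class-probability outputs and $\sigma=\arg\max$, this is the additive model of \cite{lv}. For two classes the difference of the two scores suffices, which gives $w=1$ and $\sigma=\sign$.

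We measure the complexity of one tree by $d=\ln(4\Pi)$. Here $\Pi$ is the largest number of distinct restrictions of $\cG$ to a set $\{x_1,\dots,x_{2m}\}\times\R^w$. In particular, $d\le\ln(4|\cG|)$.

\begin{proposition}\label{prop:output}
There are a distribution and a class with $d=\mathcal{O}(\ln m)$ such that, for every sample and every $\eta\in(0,1)$, some two-layer cascade has error at least $1-1/m$, although all its training margins $yf_T(x)$ are equal and exceed $1-\eta$.
\end{proposition}

\begin{proof}
Let $x$ be uniform on $[m^2]$ and $y=+1$. For each $x'$, the first layer contains the tree $\pm\mathbb{I}[x=x']$ with weight $\eta/m^2$, taking the plus sign exactly when $x'$ is in the sample. The second layer outputs the sign of the augmented feature, with weight $1-\eta$.
\end{proof}

Thus one layer can inflate any positive output margin. A useful margin has to account for how the feature is read.

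\begin{definition}
For $r\ge0$, an \emph{$r$-run} of $F$ at $x$ consists of states $z_0=0,z_1,\dots,z_T$ and reads $u_1,\dots,u_J,u_*$ such that
\[
z_t=z_{t-1}+\sum_{j\in I_t}a_jg_j(x,u_j),\qquad \|u_j-z_{t-1}\|\le r\ \ (j\in I_t),\qquad\|u_*-z_T\|\le r .
\]
Its output is $\sigma(u_*)$. Let $B_r(F)$ be the set of $(x,y)$ such that some $r$-run at $x$ has an output other than $y$. The \emph{cascade margin} is
\[
\rho_F(x,y)=\inf\bigl(\{r\ge0:(x,y)\in B_r(F)\}\cup\{1\}\bigr).
\]
\end{definition}

\textbf{Note.} The set $B_0(F)$ is the error set. If $w=1$, $\sigma=\sign$ and the trees ignore the augmented feature, then $\rho_F=\max\{yf_T(x),0\}$. We use \eqref{eq:model} and the definition of a run also when the total weight exceeds one.

\section{Generalization Analysis}\label{sec:upper}

We compare $F$ with the sparse cascade $\hat F$ of Algorithm~\ref{alg:thin}. Their exact runs can be far apart, because a small change of the feature may send a tree to a different leaf. We show instead that runs of one can be imitated by perturbed runs of the other.

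\begin{algorithm}[h]
\caption{Thinning}\label{alg:thin}
\begin{algorithmic}[1]
\REQUIRE A cascade $F$ and an integer $n\ge1$.
\STATE Draw independent bits $b_j$ with $\Pr[b_j=1]=na_j-\lfloor na_j\rfloor$.
\STATE Set $\hat a_j=(\lfloor na_j\rfloor+b_j)/n$.
\RETURN The cascade $\hat F$ with the same trees and layers, and weights $\hat a_j$.
\end{algorithmic}
\end{algorithm}

In expectation, at most $n$ trees keep a nonzero weight. In the next four lemmas, $F$ and $(x,y)$ are fixed, $r\ge0$, $\eps\in(0,1]$, and $p=2e^{-n\eps^2/3}$. Probabilities refer to the thinning.

\begin{lemma}\label{lem:mart}
If each $v_j\in[-1,1]$ is determined by $b_1,\dots,b_{j-1}$, then
\[
\Pr\Bigl[\max_k\Bigl|\sum_{j\le k}(\hat a_j-a_j)v_j\Bigr|>\eps\Bigr]\le p.
\]
\end{lemma}

\begin{proof}
The sums form a martingale with increments bounded by $b=1/n$ and total conditional variance at most $V=1/n$, since $\mathrm{Var}(\hat a_j)\le a_j/n$. Freedman's inequality \cite{freedman} bounds the probability by $2\exp(-\eps^2/(2V+2b\eps/3))\le p$.
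\end{proof}

Let $\mathcal{E}$ be the event that $|\sum_{j\le k}(\hat a_j-a_j)|\le\eps$ for all $k$. It fails with probability at most $p$. On $\mathcal{E}$, the total weight of $\hat F$ is at most $2$, and thinning changes the weight of any consecutive set of trees by at most $2\eps$.

\begin{lemma}\label{lem:easy}
Each of the following conclusions fails with probability at most $wp$.

(a) If $(x,y)\in B_r(F)$, then $(x,y)\in B_{r+\eps}(\hat F)$.

(b) If $(x,y)\notin B_\eps(F)$, then $(x,y)\notin B_0(\hat F)$.
\end{lemma}

\begin{proof}
For (a), fix an $r$-run of $F$ with a wrong output and use the same reads in $\hat F$. By Lemma~\ref{lem:mart} in each coordinate, all states change by at most $\eps$. The reads then form an $(r+\eps)$-run of $\hat F$.

For (b), let $\hat f_t$ be the exact states of $\hat F$. Put $v_j=g_j(x,\hat f_{t-1})$ for every $j\in I_t$, including trees with $\hat a_j=0$. This value depends only on the bits of earlier layers. By Lemma~\ref{lem:mart}, the states $z_t=z_{t-1}+\sum_{j\in I_t}a_jv_j$ stay within $\eps$ of $\hat f_t$. They form an $\eps$-run of $F$ with reads $\hat f_{t-1}$ and final read $\hat f_T$. Hence $\sigma(\hat f_T)=y$.
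\end{proof}

To bound the error of $F$ itself, we need (b) for all perturbed runs of $\hat F$. Their reads may depend on later bits, so the martingale argument does not apply. For a scalar feature and light layers, a single greedy sequence dominates all these runs.

\begin{lemma}\label{lem:scalar}
Let $w=1$, $\sigma=\sign$ and $\max_t\alpha_t\le\eps$. If $(x,y)\notin B_{r+8\eps}(F)$, then $\Pr[(x,y)\in B_r(\hat F)]\le2p$.
\end{lemma}

\begin{proof}
Assume $y=+1$; the other case is symmetric. Set $\ell_0=0$ and, for $j\in I_t$,
\[
v_j=\inf\{g_j(x,u):|u-\ell_{t-1}|\le r+6\eps\},\qquad \ell_t=\ell_{t-1}+\sum_{j\in I_t}\hat a_jv_j .
\]
With probability at least $1-2p$, the event $\mathcal{E}$ holds and the sums in Lemma~\ref{lem:mart} are bounded by $\eps$ for these $v_j$. Every layer of $\hat F$ then has weight at most $3\eps$.

We claim that every $r$-run of $\hat F$ has $\hat z_t\ge\ell_t-6\eps$. If $\hat z_{t-1}\ge\ell_{t-1}$, this holds because each sequence moves by at most $3\eps$. Otherwise $|\hat z_{t-1}-\ell_{t-1}|\le6\eps$ by induction. Then tree $j$ outputs at least $v_j$, and the difference $\hat z-\ell$ does not decrease.

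Now choose $u_j$ within $r+6\eps$ of $\ell_{t-1}$ with $g_j(x,u_j)\le v_j+\eps$, and use these reads in $F$. The resulting states satisfy $|z_t-\ell_t|\le2\eps$, so the reads are admissible for an $(r+8\eps)$-run. Take the final read $u_*=z_T-r-8\eps$. For any $r$-run of $\hat F$ with final read $\hat u_*$, we have $u_*\le\hat z_T-r\le\hat u_*$. Since $\sigma(u_*)=+1$, also $\sigma(\hat u_*)=+1$.
\end{proof}

In general there is no dominating sequence. We count coarse trajectories instead, and use convex duality to remove the choice of the individual reads.

\begin{lemma}\label{lem:general}
Let $n\ge2w/\eps^3$. If $(x,y)\notin B_{r+13\eps}(F)$, then $\Pr[(x,y)\in B_r(\hat F)]\le2e^{12w/\eps}p$.
\end{lemma}

\begin{proof}
\emph{Stages.} Assign layer $t$ to stage $k$ if $(k-1)\eps\le\alpha_1+\dots+\alpha_{t-1}<k\eps$. There are $K=\lfloor1/\eps\rfloor+1\le2/\eps$ stages, some possibly empty. Let $k(j)$ be the stage of tree $j$. The layers of a stage other than its last have total weight less than $\eps$. So the state entering any layer is within $\eps$ of the state entering its stage in a run of $F$. On $\mathcal{E}$, the same holds for $\hat F$ with $3\eps$.

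Call tree $j$ \emph{light} if $a_j\le\eps^2/(2w)$, and \emph{heavy} otherwise. There are at most $2w/\eps^2$ heavy trees, so
\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}|\hat a_j-a_j|\le\frac{2w}{n\eps^2}\le\eps .
\end{equation}

\emph{A union bound.} A \emph{guide} is a sequence $\pi_1=0,\pi_2,\dots,\pi_K$ in $\eps\Z^w$ with $\sum_k\|\pi_{k+1}-\pi_k\|\le4$. A \emph{dual sequence} is a sequence $\phi_1,\dots,\phi_K,\phi_{K+1}=0$ in $(\eps/w)\Z^w$ with $\|\phi_k\|_1\le1$ and $\sum_k\|\phi_{k+1}-\phi_k\|_1\le5$. At most $2^{2M+A}$ vectors in $\Z^M$ have $\ell_1$-norm at most $A$. Applying this to the increments, there are at most $2^{8w/\eps}$ guides and $2^{9w/\eps}$ dual sequences, hence at most $e^{12w/\eps}$ pairs. Define
\[
V_j(\pi)=\{g_j(x,u):\|u-\pi_{k(j)}\|\le r+4\eps\},\qquad h_j(\pi,\phi)=\sup_{v\in V_j(\pi)}\langle\phi_{k(j)},v\rangle\in[-1,1].
\]
By Lemma~\ref{lem:mart}, except with probability $2e^{12w/\eps}p$, the event $\mathcal{E}$ holds and
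\begin{equation}\label{eq:union}
\sum_{j\text{ light}}(\hat a_j-a_j)h_j(\pi,\phi)\le\eps\quad\text{for all pairs }(\pi,\phi).
\end{equation}

\emph{Imitating a run.} Assume these events, and take any $r$-run of $\hat F$, with tree outputs $\hat v_j$. Let $\pi_k$ be a point of $\eps\Z^w$ nearest to the state entering stage $k$. The run travels a distance of at most $2$, so $\pi$ is a guide. Moreover $\hat v_j\in V_j:=V_j(\pi)$. Put
\[
\Delta=\min_{\bar v_j\in\overline{\mathrm{conv}}\,V_j}\ \max_{k\le K}\ \Bigl\|\sum_{j\text{ light},\ k(j)\le k}(\hat a_j\hat v_j-a_j\bar v_j)\Bigr\| .
\]
Write the inner maximum by duality, using vectors $\psi_1,\dots,\psi_K$ with $\sum_k\|\psi_k\|_1\le1$, and set $\phi_k=\sum_{l\ge k}\psi_l$. The minimax theorem gives
\[
\Delta=\max_\psi\sum_{j\text{ light}}\bigl(\hat a_j\langle\phi_{k(j)},\hat v_j\rangle-a_jh_j(\pi,\phi)\bigr)\le\max_\psi\sum_{j\text{ light}}(\hat a_j-a_j)h_j(\pi,\phi).
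\]
Round the entries of $\phi$ toward zero to multiples of $\eps/w$. This produces a dual sequence, since its variation is at most $1+2K\eps\le5$. Each $h_j$ changes by at most $\eps$, and $\sum_j|\hat a_j-a_j|\le3$. So \eqref{eq:union} yields $\Delta\le4\eps$.

At an extra cost of $\eps$, we may take $\bar v_j\in\mathrm{conv}\,V_j$. For light $j$, draw independent $v_j\in V_j$ with mean $\bar v_j$. By Kolmogorov's maximal inequality, some partial sum of $a_j(v_j-\bar v_j)$ has norm above $\eps$ with probability at most $w\sum_{j\text{ light}}a_j^2/\eps^2\le1/2$. Fix a draw for which this does not happen. For heavy $j$, put $v_j=\hat v_j$.

Consider the states of $F$ generated by the outputs $v_j$. By the above and \eqref{eq:heavy}, they are within $7\eps$ of the given run at the end of every stage. Each $v_j$ comes from a read within $r+4\eps$ of $\pi_{k(j)}$. That read is therefore within $r+4\eps+\eps+7\eps+\eps$ of the state entering its layer. Keeping the same final read, we obtain an $(r+13\eps)$-run of $F$ with the same output. This output must be $y$.
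\end{proof}

These comparisons give the following margin theorem.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, with probability at least $1-\delta$ over $S$, the following holds for all cascades $F$ over $\cG$ and all $\theta\in(0,1]$. Put
\begin{gather*}
\hat R=\Pr_S[\rho_F<\theta],\qquad \Phi(\mu)=\hat R+C\left(\sqrt{\hat R\mu/m}+\mu/m\right),\\
\mu_3=d\left(\frac{w}{\theta^3}+\frac{\ln m}{\theta^2}\right)+\ln\frac1\delta,\qquad\mu_2=\frac{d\ln(wm)}{\theta^2}+\ln\frac1\delta .
\end{gather*}
\begin{enumerate}
\item[(i)] We have $\err(F)\le\Pr_\cD[\rho_F\le\theta/32]\le\Phi(\mu_3)$.
\item[(ii)] If $w=1$, $\sigma=\sign$ and $\max_t\alpha_t\le\theta/32$, then (i) holds with $\mu_2$ in place of $\mu_3$.
\item[(iii)] Thinning with $n=\lceil3072\ln(2wm)/\theta^2\rceil$ gives $\E\,\err(\hat F)\le\Phi(\mu_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality.

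\begin{lemma}[{\cite[Section 5.1]{bbl}}]\label{lem:vc}
Suppose that a family $\mathcal{B}$ of sets has at most $M$ traces on any $2m$ points, and put $\kappa=\ln(4M/\delta)/m$. With probability at least $1-\delta$, all $B\in\mathcal{B}$ satisfy $\Pr_\cD[B]\le\Psi(\Pr_S[B])$, where $\Psi(s)=s+2\sqrt{s\kappa}+4\kappa$.
\end{lemma}

Let $\mathcal{C}_n$ consist of the cascades whose weights are multiples of $1/n$ with sum at most $2$. After deleting trees of weight zero, such a cascade is a list of at most $2n$ units of weight. Each unit names a tree and says whether it extends the previous tree, starts a new tree, or starts a new layer. For fixed $r$, the family $\{B_r(F'):F'\in\mathcal{C}_n\}$ thus has at most $(3\Pi+1)^{2n}\le e^{2nd}$ traces.

Apply Lemma~\ref{lem:vc} for all $n,i\ge1$ and $r\in\{0,2^{1-i}\}$, with confidence parameter $\delta2^{-n-i-1}$. All the conclusions hold together with probability at least $1-\delta$.

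Given $\theta$, choose $\eps=2^{-i}\in(\theta/32,\theta/16]$. Our choices of $n$ will satisfy $n\ge i$, so $\kappa=\mathcal{O}((nd+\ln(1/\delta))/m)$. The function $\Psi$ is concave and increasing, and $\hat F\in\mathcal{C}_n$ on $\mathcal{E}$. Therefore
\begin{equation}\label{eq:avg}
\E\Pr_\cD[B_r(\hat F)]\le p+\Psi\bigl(\E\Pr_S[B_r(\hat F)]\bigr),\qquad r\in\{0,2\eps\}.
\end{equation}

For (i), take $r=2\eps$ and $n=\lceil36w/\eps^3+3\ln(4m)/\eps^2\rceil$. The failure probabilities in Lemmas~\ref{lem:easy} and~\ref{lem:general} are then at most $1/m$. An example with $\rho_F\ge\theta$ lies outside $B_{15\eps}(F)$, so Lemma~\ref{lem:general} gives $\E\Pr_S[B_{2\eps}(\hat F)]\le\hat R+1/m$. By Lemma~\ref{lem:easy}(a) and \eqref{eq:avg},
\[
\Pr_\cD[\rho_F\le\theta/32]\le\Pr_\cD[B_\eps(F)]\le\frac2m+\Psi\left(\hat R+\frac1m\right)\le\Phi(\mu_3).
\]
For (ii), take $n$ as in (iii), so that $wp\le1/m$, and use Lemma~\ref{lem:scalar} in place of Lemma~\ref{lem:general}. For (iii), combine \eqref{eq:avg} at $r=0$ with Lemma~\ref{lem:easy}(b).
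\end{proof}

\textbf{Remark 1.} Let $\bar\rho>0$ be the empirical mean of $\rho_F$, and let $\lambda\bar\rho$ be its empirical standard deviation. At $\theta=\bar\rho/2$, Chebyshev's inequality gives $\hat R\le4\lambda^2$. Hence
\[
\err(F)-\hat R=\mathcal{O}\left(\mu/m+\lambda\sqrt{\mu/m}\right),
\]
with $\mu=\mu_3$ in general and $\mu=\mu_2$ in case (ii). This is the form of bound proposed in \cite{lv}, now with the complexity of a single tree.

\textbf{Remark 2.} For fixed $\theta$, the error bounds in (i) and (ii) extend to all axis-parallel trees with at most $L$ leaves on $n_0$ real raw features, with real thresholds and leaf values. One can take $d=\mathcal{O}(Lw\ln(n_0mL/\theta))$, with $\alpha_t\le\theta/64$ in (ii).

To see this, put $\eta=\theta/128$. All relevant reads lie in $[-2,2]^w$, so thresholds on the augmented feature may be clipped to $[-3,3]$. For each tree and coordinate, some increasing bijection of $\R$ fixes $\eta\Z$ and carries these thresholds into $(\eta/L)\Z$. Apply it to the thresholds, and round leaf values toward zero to $\eta\Z^w$. Transporting the reads by these bijections turns an $r$-run of either cascade into an $(r+2\eta)$-run of the other. So margins change by at most $\theta/64$. Counting shapes, splits and leaf values gives the stated $d$ for the rounded trees. Now apply Theorem~\ref{thm:upper} to them at scale $\theta/2$.

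\section{Optimality of the Bounds}\label{sec:lower}

Votes are cascades, so the exponent $2$ in Theorem~\ref{thm:upper}(ii) and (iii) cannot be lowered \cite{gronlund}. We now show that the exponent $3$ in (i) cannot be lowered either.

In this section $\sigma(z)=\sign(z_1)$, where $z_1$ denotes the first coordinate, and all labels are $-1$. We say that $\cG$ \emph{$\theta$-shatters} a finite set $\cX_0$ if, for every $U\subseteq\cX_0$, some cascade over $\cG$ misclassifies all of $U$ and has $\rho_F\ge\theta$ on $\cX_0\setminus U$.

\subsection{The intuition of the construction}

A cascade has room for about $1/\theta$ forests of weight $\theta$. Each can store about $1/\theta^2$ bits as a vote with small margin. One stored bit moves the feature by only about $\theta^2$, which is far below the read error. Hence the stored bits cannot be read reliably one at a time.

They can, however, be checked in bulk. We store an error-correcting encoding of $U$. Layers of negligible weight supply a certificate that $x\in U$, and the other layers verify it. Read errors can forge any certificate. But every certificate for a false statement contradicts so many forests that the total effect is visible. The verifier must fit its memory into $w$ coordinates, and the sum-check protocol makes this possible.

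\subsection{The lower bound}

\begin{lemma}\label{lem:construct}
Let $q$ be a prime power, $2\le k\le q$, $\nu\ge1$ and $(q-k+1)^D\ge16$. Put
\[
\theta_D=\frac{1}{100(2q+D+1)q^D}.
\]
For every $w\ge(k-1)\nu$, some class of $(w/\theta_D)^{\mathcal{O}(1)}$ decision trees $\theta_D$-shatters a set of size
\[
N\ge\frac{\nu}{512}\bigl(k(q-k+1)^2\bigr)^D,
\]
using cascades with all $\alpha_t\le100\theta_D$. If $w>(k-1)\nu$, all $\alpha_t$ can be made smaller than any prescribed positive number.
\end{lemma}

\begin{proof}
Let $P$ be the largest power of two with $P\le(q-k+1)^{2D}/256$. Fix $I\subseteq\F_q$ with $|I|=k$, and let $\cX_0=[P]\times I^D\times[\nu]$. This set has the required size. Given $U\subseteq\cX_0$, interpolation provides polynomial maps $Q_1,\dots,Q_P:\F_q^D\to\F_q^\nu$, of degree less than $k$ in each variable, with
\[
Q_p(i)_e=\mathbb{I}[(p,i,e)\in U]\qquad\text{for all }(p,i,e)\in\cX_0 .
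\]

\emph{Step 1: certificates.} Fix $x=(p,i,e)$. A \emph{certificate} has two parts. The first is a vector $c(\emptyset)\in\F_q^\nu$ whose $e$-th entry is $1$. The second assigns to each word $s\in\F_q^{\ell-1}$, $1\le\ell\le D$, a univariate polynomial $r_s$ of degree less than $k-1$ with coefficients in $\F_q^\nu$. The certificate defines \emph{claims} by
\begin{equation}\label{eq:claim}
c(sj)=c(s)+(j-i_\ell)\,r_s(j),\qquad s\in\F_q^{\ell-1},\ j\in\F_q .
\end{equation}
The claim at a word $s$ of length $\ell$ is \emph{true} if $c(s)=Q_p(s,i_{\ell+1},\dots,i_D)$.

If $x\in U$, all claims are true for the certificate with $c(\emptyset)=Q_p(i)$ and
\[
r_s(Z)=\frac{Q_p(s,Z,i_{\ell+1},\dots,i_D)-Q_p(s,i_\ell,i_{\ell+1},\dots,i_D)}{Z-i_\ell}.
\]
If $x\notin U$, the claim at $\emptyset$ is false for every certificate. Suppose that the claim at $s\in\F_q^{\ell-1}$ is false. Then $c(s)+(Z-i_\ell)r_s(Z)$ and $Q_p(s,Z,i_{\ell+1},\dots,i_D)$ differ at $Z=i_\ell$. Both have degree less than $k$, so at least $q-k+1$ children of $s$ have false claims. Consequently,
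\begin{equation}\label{eq:sound}
x\notin U\ \Longrightarrow\ \text{at least $(q-k+1)^D\ge16\sqrt P$ words of length $D$ have false claims.}
\end{equation}

\emph{Step 2: storage.} In this proof, inner products are divided by the length of the vectors. By Hoeffding's inequality, there are sign vectors of length $\mathcal{O}(\nu\ln q)$, indexed by $v\in\F_q^\nu$, with pairwise inner products at most $1/2$. Take their tensor products with the rows of a Hadamard matrix of order $P$. This gives vectors $\chi_{p,v}\in\{\pm1\}^H$, with $H=\mathcal{O}(P\nu\ln q)$, that are orthogonal for different $p$. For $s\in\F_q^D$, put $\xi_s=\sum_p\chi_{p,Q_p(s)}$. Then $\langle\xi_s,\xi_s\rangle=P$, and
\begin{equation}\label{eq:store}
\frac1H\sum_{h=1}^H|\xi_s(h)|\le\sqrt P,\qquad
\langle\xi_s,\chi_{p,v}\rangle\ \begin{cases}=1,&v=Q_p(s),\\ \in[-1,\tfrac12],&v\ne Q_p(s).\end{cases}
\end{equation}

\emph{Step 3: the cascade.} We use read error $\gamma=1/100$ and total weight at most $W=(2q+D+1)q^D$. Rescaling the weights and the feature by $1/W$ then gives margin $\theta_D$. We write $\mathbf e_l$ for the coordinate vectors.

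Coordinate $1$ accumulates a \emph{score}, and $(k-1)\nu$ coordinates serve as \emph{memory}. There are two layouts. In the \emph{shared} layout, coordinate $1$ is also a memory coordinate, and we set $\beta=1$. In the \emph{separate} layout, which needs $w>(k-1)\nu$, it is not, and $1/\beta$ is any positive integer.

A memory coordinate represents the nearest integer modulo $q^{D+1}$. Its base-$q$ digits are identified with field elements and numbered $0,\dots,D$ from the most significant. The digits numbered $\ell\ge1$, taken across all memory coordinates, spell a polynomial $r_s$. The digits numbered $0$ of the first $\nu$ memory coordinates spell $c(\emptyset)$, with the $e$-th entry replaced by $1$. For $-1\le\ell\le D$, an \emph{$\ell$-interval} is a real interval $[bq^{D-\ell},(b+1)q^{D-\ell}-1]$ with $b\in\Z$. Its integers share the digits $0,\dots,\ell$.

The cascade first performs \textsc{Guess}$(0)$. It then traverses the words of length at most $D$ in depth-first order. On entering a word of length $\ell-1<D$ it performs \textsc{Guess}$(\ell)$, and at a word $s$ of length $D$ it performs \textsc{Test}$(s)$. It ends with \textsc{Finish}.

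\begin{itemize}
\item \textsc{Guess}$(\ell)$ repeats three layers $q^{D-\ell+1}/\beta$ times. The first adds a \emph{hint} in $\{-\eta,0,\eta\}$ to each memory coordinate, and the third subtracts it. These layers use the trees $\pm\mathbb{I}[x=x']\mathbf e_l$ with weight $\eta$, so each hint can be any function of $x$. All hints are zero for $x\notin U$.

The second layer is one \emph{move} tree of weight $\beta$. In a memory coordinate with read $u$, it finds $\iota\in\{-1,0,1\}$ with $\iota\equiv\rnd(u/\eta)\pmod3$. It outputs $\iota$ if $u+\beta\iota$ is within $1/4$ of the $(\ell-1)$-interval containing $\rnd(u)$, and $0$ otherwise.

\item \textsc{Test}$(s)$ is a layer containing the constant tree $-\mathbf e_1$ with weight $\gamma/(2\sqrt P)$, and one tree of weight $\gamma|\xi_s(h)|/(2H\sqrt P)$ for each $h\in[H]$. Call a read \emph{clean} if all its memory coordinates are within $1/4$ of integers. On a clean read, tree $h$ computes $c(s)$ from $x$ and the digits by \eqref{eq:claim}, and outputs $\sign(\xi_s(h))\chi_{p,c(s)}(h)\mathbf e_1$. On other reads it outputs $-\mathbf e_1$.

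In the shared layout, a \emph{floor} layer of weight $\gamma$ follows. If $u$ is its read of coordinate $1$, it outputs $\mathbf e_1$ when $u-\rnd(u)<-6\gamma$, and $0$ otherwise.

\item \textsc{Finish} begins, in the shared layout only, with $q^{D+1}$ layers of weight $1$. Each outputs $-\mathbf e_1$ if its read of coordinate $1$ exceeds $1/2$, and $0$ otherwise. In both layouts, a last layer adds $2\gamma\mathbf e_1$.
\end{itemize}

Choose $\eta<\gamma$, independently of $U$, so that $\beta/(3\eta)$ is an integer and the hint layers have total weight at most $1$. The moves weigh $q^{D+1}+Dq^D$ in total. By \eqref{eq:store}, the tests and floors weigh at most $2\gamma q^D$. \textsc{Finish} weighs at most $q^{D+1}+2\gamma$. The total is at most $W$, and no layer weighs more than $1$.

In the separate layout, $\beta$ is arbitrarily small. Hint, test and final layers do not change any coordinate that they read. So they can be divided into arbitrarily light layers, and the analysis below applies unchanged.

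All trees come from a class that does not depend on $U$. It has at most $2Nw$ hint trees, $D+1$ move trees, $2Hq^D$ test trees and four others. On the bounded region of possible reads, each is constant on the cells of a finite axis-parallel grid for each $x\in\cX_0$. So each is a decision tree.

\emph{Step 4: points of $U$ are misclassified.} Let $x\in U$, and consider the exact run. While the score is zero and the memory values lie in $\beta\Z$, each move tree decodes the hint correctly. During \textsc{Guess}$(\ell)$, the hints can therefore steer each memory coordinate to any integer of its current $(\ell-1)$-interval. Use them to write the certificate with true claims from Step~1. By \eqref{eq:store}, each test adds exactly zero, and no floor layer acts. The first coordinate ends at $2\gamma>0$, which is an error.

\emph{Step 5: the other points have large margin.} Let $x\notin U$, and consider any $\gamma$-run. Before \textsc{Finish}, write the state as the sum of the moves, called the \emph{memory part}, plus the score times $\mathbf e_1$.

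We first show that in each memory coordinate, every read is within $1/10$ of the memory part. This is immediate in the separate layout. In the shared layout the memory part is integral. We claim that the score stays in $[-8\gamma,0]$ and is at least $-7\gamma$ before each test. Assuming this so far, all reads of the next test are clean and show the same digits. By \eqref{eq:store}, that test lowers the score by an amount in $[0,\gamma]$. The floor layer must act if the score is below $-7\gamma$, and can act only if it is below $-5\gamma$. This proves the claim.

Next, suppose that a coordinate of the memory part is within $0.35$ of an $\ell$-interval $A$. It then remains so during \textsc{Guess}$(\ell')$ for every $\ell'>\ell$. Indeed, its read is within $0.45$ of $A$ and rounds into $A$. The $(\ell'-1)$-interval used by the move tree is thus contained in $A$, and a nonzero move ends within $1/4+1/10$ of it.

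Suppose that a test below a word $s\in\F_q^{\ell-1}$ has a clean read. The memory part is then within $0.35$ of the integer vector that this read represents. Until the traversal leaves $s$, only guesses with $\ell'>\ell$ occur. Hence all reads of this test, and of all later tests below $s$, show the same digits numbered $\ell$. Likewise the digits numbered $0$ are fixed from the first clean test read onward. It follows that all clean test reads agree with \emph{one} certificate, whose unread entries we fill in arbitrarily.

An unclean read gives the smallest possible output. So \textsc{Test}$(s)$ adds at most
\[
\frac{\gamma}{2\sqrt P}\bigl(\langle\xi_s,\chi_{p,c(s)}\rangle-1\bigr)
\]
to the score. This is at most $0$, and at most $-\gamma/(4\sqrt P)$ if the claim is false. By \eqref{eq:sound}, the tests add at most $-4\gamma$ in total. If a floor layer ever acts, the last one to do so leaves the score below $-4\gamma$, and later tests do not raise it. In all cases the score reaching \textsc{Finish} is at most $-4\gamma$.

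In the shared layout, the interval argument with $\ell=-1$ keeps the memory values in $\{0,\dots,q^{D+1}-1\}$, so \textsc{Finish} clears the memory part of coordinate $1$. In both layouts that coordinate ends at or below $-2\gamma$. Every final read therefore gives the correct label.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $c\in(0,1)$. In each case below, for all sufficiently small $\theta$, there is a class of $(w/\theta)^{\mathcal{O}(1)}$ decision trees with the following property. For every $m$ there is a distribution such that, with probability at least $1/2$, some cascade has $\rho_F\ge\theta$ on the whole sample and
\[
\err(F)\ge\tfrac1{16}\min\{1,N/m\}.
\]
\begin{enumerate}
\item[(i)] $N=\Omega(w\theta^{-3+c})$ for every $w\ge2^{1+3/c}$, with all $\alpha_t$ below any prescribed positive number.
\item[(ii)] $N=\Omega(\theta^{-2.2})$ for $w=1$ with all $\alpha_t\le2200\theta$, and for $w=2$ with all $\alpha_t$ below any prescribed positive number.
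\item[(iii)] $N=\Omega(\theta^{-3+c})$ for some $w=\mathcal{O}(\ln(1/\theta))$, with trees that have $\mathcal{O}(1)$ leaves, over $\theta^{-\mathcal{O}(1)}$ binary raw features.
\end{enumerate}
The implied constants and the threshold for $\theta$ depend only on $c$.
\end{theorem}

\begin{proof}
It suffices to $\theta$-shatter $N\ge2$ points and to let $U$ be the set of unseen points. If $4m\le N-1$, the uniform distribution gives $U$ mass at least $3/4$. Otherwise, give $N-1$ of the points mass $1/(4m)$ each, and give the rest to the last point. By Markov's inequality, with probability at least $1/2$ at most half of these $N-1$ points are seen. Then $U$ has mass at least $N/(16m)$.

In Lemma~\ref{lem:construct}, take the largest $D$ with $\theta_D\ge\theta$. Then $\theta_D\le2q\theta$, and $q^D=\Omega(1/(\theta\ln(1/\theta)))$ for fixed $q$. For (i), choose $q=2^{\lfloor3/c\rfloor+1}$, $k=q/2$ and $\nu=\lfloor w/q\rfloor$. Then $k(q-k+1)^2\ge q^3/8>q^{3-c}$. For (ii), choose $q=11$, $k=2$ and $\nu=1$. Then $k(q-k+1)^2=200>11^{2.2}$. In both cases the strict inequality absorbs the logarithm.

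For (iii), take $q$ and $k$ as in (i), with $\nu=1$, so that $c(\emptyset)=1$. Keep Steps~1 and~2 and the traversal, but change the memory. The score and each bit of the $D$ current polynomials get their own coordinates. Another $\log_2q$ coordinates form a register for a claim. Between operations, all coordinates except the score hold $0$ or $1$, so a split at $1/2$ reads them reliably.

To guess a bit, reset it with a stump of weight $1$ and add a hint in $\{0,\eta\}$. Then add $1$ if the read exceeds $\eta/2$, and remove the hint. Every run leaves $0$ or $1$, and the exact run leaves the hinted bit.

Before \textsc{Test}$(s)$, set the register to $1\in\F_q$. By \eqref{eq:claim}, each stored bit contributes to $c(s)$ a field element determined by $x$, $s$ and the position of the bit. Supply these elements as binary raw features. One tree of weight $1$ with $2q^2$ leaves then adds each contribution to the register. Supply also the Hadamard entries and the indicators $\mathbb{I}[x=x']$ as raw features. A test tree reads the register and one Hadamard entry, so it needs $2q$ leaves.

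Stored bits change only when they are guessed, so each run tests a single certificate. As before, the tests add $0$ in the exact run for $x\in U$, and at most $-4\gamma$ in every $\gamma$-run for $x\notin U$. A last layer adds $2\gamma$. The total weight is $\mathcal{O}(Dq^D)$ and $w=\mathcal{O}(D)$, so the calculation for (i) applies.
\end{proof}

\textbf{Remark 3.} Theorem~\ref{thm:lower} limits what the margins of a given cascade can certify. It does not limit what another predictor can achieve. Take case (ii) with $m=\lceil\theta^{-2.1}\rceil$. The cascade has error at least $3/4$ for small $\theta$. By Theorem~\ref{thm:upper}(iii), its thinning has expected error $\tilde{\mathcal{O}}(\theta^{0.1})$ with high probability.

\section{Representation Ability}\label{sec:example}

The hypotheses of Theorem~\ref{thm:upper}(ii) do not reduce a cascade to a vote. The next construction adapts the simulation of formulas by order-preserving branching programs \cite{barrington}.

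\begin{proposition}
Every \textsc{and}/\textsc{or} formula with $L$ occurrences of literals is computed by a cascade with $w=1$, trees of depth at most two, arbitrarily small $\alpha_t$, and $\rho_F\ge1/(24L)$ on every input.
\end{proposition}

\begin{proof}
Before rescaling, use read error $1/8$. An \emph{operation} applies one tree in $M\ge8$ consecutive layers of weight $1/M$. Say that the state is \emph{at} the integer $b$ if it is within $1/4$ of $b$.

The tree $\mathbb{I}[z<b]$ gives an operation $\textsc{Up}(b)$. It raises states at integers below $b$ by one and leaves the others at their integers. This is because it must move when $z<b-1/8$ and cannot move when $z\ge b+1/8$. Define $\textsc{Down}(b)$ symmetrically.

For each formula $\varphi$ with values $\pm1$, we build a program that sends $0$ to $\varphi(x)$ and each $b\ne0$ to $b+\sign(b)$. For a literal, one operation with the tree $\sign(z+\varphi(x)/2)$ does this. For $\varphi_1\wedge\varphi_2$, run the program for $\varphi_1$, then $\textsc{Down}(0)$, then the program for $\varphi_2$, then $\textsc{Up}(-1)$. For $\varphi_1\vee\varphi_2$, use $\textsc{Up}(0)$ and $\textsc{Down}(1)$ instead. There are at most $3L$ operations, and rescaling by $1/(3L)$ completes the proof.
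\end{proof}

For example, parity on $b$ bits has formulas of size $\mathcal{O}(b^2)$, and hence cascade margin $\Omega(b^{-2})$. No vote of trees of depth less than $b$ has a positive margin on every input, because such trees are orthogonal to parity. In this regime, feedback strictly enlarges what can be represented at no cost in the generalization bound.

\section{Conclusion}

Cascades admit a margin theory that depends on the complexity of one tree and not on the depth. Feedback raises the worst-case exponent of the margin from $2$ to $3$. Small coefficients remove this cost for a scalar feature, and thinning removes it in general.

Two questions remain. The optimal exponent tends to $3$ as $w$ grows, but we have not determined it for fixed $w$. For $w=1$ with unrestricted coefficients, it lies in $[2.2,3]$. Also, our bounds hold for any training method, but we have not shown that the reweighting algorithm of \cite{lv} produces large cascade margins.

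\begin{thebibliography}{99}\small
\bibitem{arnould} L. Arnould, C. Boyer and E. Scornet. Analyzing the tree-layer structure of deep forests. \emph{ICML}, 2021.
\bibitem{arora} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem{barrington} D. A. M. Barrington, C.-J. Lu, P. B. Miltersen and S. Skyum. Searching constant width mazes captures the $\mathrm{AC}^0$ hierarchy. \emph{STACS}, 1998.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{cortes} C. Cortes, M. Mohri and U. Syed. Deep boosting. \emph{ICML}, 2014.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NIPS}, 2016.
\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
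\bibitem{gao} W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. \emph{Artificial Intelligence}, 203, 2013.
\bibitem{golowich} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{gronlund} A. Gr{\o}nlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{NeurIPS}, 2019.
\bibitem{hajek} O. H\'ajek. Discontinuous differential equations, I. \emph{Journal of Differential Equations}, 32, 1979.
\bibitem{hogsgaard} M. M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem{boostresnet} F. Huang, J. Ash, J. Langford and R. E. Schapire. Learning deep ResNet blocks sequentially using boosting theory. \emph{ICML}, 2018.
\bibitem{stochdepth} G. Huang, Y. Sun, Z. Liu, D. Sedra and K. Q. Weinberger. Deep networks with stochastic depth. \emph{ECCV}, 2016.
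\bibitem{larsen} K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39, 1992.
\bibitem{lv} S.-H. Lv, L. Yang and Z.-H. Zhou. Forest representation learning guided by margin distribution. arXiv:1905.03052, 2019.
\bibitem{lyu} S.-H. Lyu, J.-H. Wu, Q.-C. Zheng and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.
\bibitem{maass} J. Maass and L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
\bibitem{marion} P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. \emph{NeurIPS}, 2023.
\bibitem{sfbl} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
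\bibitem{wei} C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.
\bibitem{zhou} Z.-H. Zhou and J. Feng. Deep forest. arXiv:1702.08835, 2017.
\end{thebibliography}

\end{document}
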